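# Approximation Schemes for Planar Energy Minimization with Low-Dimensional Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Motion estimation and color restoration assign to each pixel one of many labels from a low-dimensional space, and penalize the distance between the labels of neighbors. The expansion algorithm of Boykov, Veksler and Zabih approximates such energies within a factor that grows with the spread of the label set. Linear programming gives a factor logarithmic in the number of labels. We remove both dependences when the neighborhood graph is planar and the label metric has bounded doubling dimension. For arbitrary nonnegative data terms and edge weights, and any fixed $\varepsilon>0$, we find a labeling within a factor $1+\varepsilon$ of the global minimum in deterministic polynomial time. The number of labels is part of the input. If such a metric is truncated to preserve discontinuities, we obtain the factor $2+\varepsilon$ at every truncation level. The main tool is a planar separator whose scale changes gradually, so that all the labels along it can be approximately described with logarithmically many bits.

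**Index Terms:** Energy minimization, metric labeling, planar graph, approximation scheme, doubling dimension, motion, expansion moves.

## 1 Energy minimization with geometric labels

The labels in early vision are usually points of a geometric space: displacements in the plane, colors in three dimensions, or normals on a sphere. Accurate results need a fine discretization, so there are many labels even though the dimension is small.

Let $G=(\mathcal P,\mathcal N)$ be a simple graph on $n$ pixels, and let $\mathcal L$ be a set of $K$ labels. We seek a labeling $f:\mathcal P\to\mathcal L$ that minimizes

$$E(f)=E_{data}(f)+E_{smooth}(f)=\sum_{p\in\mathcal P}D_p(f_p)+\sum_{pq\in\mathcal N}u_{pq}\,V(f_p,f_q).\tag{1}$$

The tables $D_p$ and $V$ and the weights $u_{pq}$ consist of nonnegative integers. We write $b$ for the total input length.

For a metric $V$, Boykov, Veksler and Zabih [5] proved that a local minimum under expansion moves is within a factor $2c$ of optimal. Here $c$ is the ratio of the largest to the smallest nonzero value of $V$. This gives the factor 2 for the Potts model, but for geometric labels it deteriorates as the discretization is refined. We show that on planar graphs no such loss is necessary.

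Planar graphs include the four-connected image grid. We place no restriction on the data terms, which in correspondence problems are far from convex. The weights are also unrestricted, so they can express the static cues of [5].

A metric $d$ has *doubling dimension* at most $\nu$ if every ball is covered by $2^\nu$ balls of half its radius. We take $1\le\nu\le\log_2K$. A subset of an $r$-dimensional normed space has $\nu=O(r)$, however many points it contains.

**Theorem 1.1** *Let $G$ be planar and let $V=d$ be a metric of doubling dimension at most $\nu$. For every $\varepsilon>0$, a deterministic algorithm finds in time $n^{O(\nu/\varepsilon)}b^{O(1)}$ a labeling $\hat f$ such that*
$$E(\hat f)\le E_{data}(f)+(1+\varepsilon)E_{smooth}(f)\quad\text{for every labeling }f.$$

Discontinuity preserving penalties are obtained by truncation. Truncation destroys the bound on the dimension, since all distant labels become equidistant. We handle it by using Theorem 1.1 to compute very large moves.

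**Theorem 1.2** *Let $G$ be planar and let $V=\min(M,d)$, where $M$ is any positive integer and $d$ is a given integer metric of doubling dimension at most $\nu$. For every $0<\varepsilon\le1$, a deterministic algorithm finds in time $n^{O(\nu\log(\nu+1)/\varepsilon)}b^{O(1)}$ a labeling $\hat f$ such that*
$$E(\hat f)\le E_{data}(f)+(2+\varepsilon)E_{smooth}(f)\quad\text{for every labeling }f.$$

Section 2 reviews earlier work and Section 3 outlines the algorithms. Section 4 shows how to minimize the energy given a structure that we call a plan. Section 5 proves the separator theorem, and Section 6 uses it to build plans. Both theorems are proved in Section 7.

## 2 Related work

For labels on a line and a convex penalty, one minimum cut gives the global minimum [15]. For general metrics, the algorithm of Kleinberg and Tardos [16] with the tree embeddings of [10] gives the factor $O(\log K)$. We know of no better published polynomial-time guarantee for Euclidean distances between two-dimensional labels, even when $G$ is planar. For the truncated linear metric, Gupta and Tardos [13] obtained a factor close to 4 by expanding intervals of labels, and Chekuri et al. [6] obtained $2+\sqrt2$. Section 7.2 follows the arguments of [5] and [13], with a stronger move.

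Some restriction on $G$ is necessary. Unless P=NP, general graphs admit no approximation scheme even for three labels [9], and no constant factor for general metrics [7]. On planar graphs exact minimization remains NP-hard (see the appendix). Approximation schemes are known for planar multiway cut [3] and for maximizing nonnegative scores [11]. The latter has an error proportional to the total score, which can be much larger than the minimum of (1).

The closest work concerns random embeddings of planar metrics into graphs of small treewidth, with expected distortion $1+\varepsilon$. Cohen-Addad et al. [8] achieved polylogarithmic treewidth, and Le [17] recently achieved $O(\varepsilon^{-1}\log n)$. Combined with the duality between lengths and capacities of Räcke [21] and Andersen and Feige [1], Le's theorem leads to a running time of $K^{O(\varepsilon^{-1}\log n)}$ for our problem. This is polynomial only for constant $K$.

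Our separators also carry $O(\varepsilon^{-1}\log n)$ labels, which play the role of Arora's portals [2]. The new property is that all but a constant number of these labels can be encoded relative to one another, with $O(\nu)$ bits each on average. This needs more than a treewidth bound, so we construct the separators directly.

We borrow several other ideas. Lemma 3.1 is a weighted form of the cycle separator theorems of [20, 14], applied to a partition into trees as in [19]. Section 5.1 is a Vitali covering argument. Section 7.1 implements the duality of [21, 1] with Blackwell's potential [4].

## 3 Overview of the algorithms

We delete edges of weight zero and treat components separately, so we may assume that $G$ is connected and $n\ge2$. Until Section 7.2 we have $V=d$. The letter $C$ and the $O$-notation denote absolute constants.

### 3.1 Lengths and plans

Regard every edge as a segment, and let $|G|$ be the union of these segments. A nonnegative length vector $\ell$ stretches each edge $e$ uniformly to length $\ell_e$. It defines path distances $\ell(x,y)$ and closed balls $B(x,\rho)$ in $|G|$. An interior point of $e$ has *weight* $u_e$. The *volume* of $A\subset|G|$ is
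$$\operatorname{vol}(A)=\sum_e u_e\cdot\operatorname{length}(A\cap e).$$
A labeling $f$ defines the lengths $\ell^f_{pq}=d(f_p,f_q)$, under which the total volume is $E_{smooth}(f)$.

A plan reroutes each edge through auxiliary variables. For an integer $m\ge2$, an *$m$-plan* consists of the following.

1. A set of *hubs*. Each hub $h$ has a site $x_h\in|G|$ and a capacity $\omega_h>0$.
2. For each edge $pq$, a sequence of *pins* $(z_1,h_1),\dots,(z_t,h_t)$. The $h_i$ are hubs, and the $z_i$ are points of the edge in order, possibly with repetitions. Consecutive members of $p,h_1,\dots,h_t,q$ are joined by a *link*. These pins and links have weight $u_{pq}$. The pins that use a hub $h$ have total weight at most $\omega_h$.
3. A partition of the hubs into *walls*. Each wall is a rooted tree on at most $Cm$ hubs, and $\omega_h\le C\omega_{h'}$ whenever $h'$ is the parent of $h$.
4. A tree of *bags*, each consisting of at most $C$ walls and pixels. The bags containing a given wall or pixel form a nonempty subtree. The two ends of each link occur in a common bag.

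The *overhead* of a plan at $\ell$ is

$$\Theta(\ell)=\sum_{e}\ \sum_{\text{pins }(z,h)\text{ on }e}u_e\,\ell(z,x_h)\;+\sum_{h\text{ not a root}}\omega_h\,\ell(x_h,x_{h'}).\tag{2}$$

The first sum pays for the rerouting. The second pays for encoding each hub's label relative to its parent's label.

### 3.2 Algorithms and properties

The approximation scheme has three steps.

1. Build plans for a polynomial number of length vectors, each chosen to emphasize the edges that earlier plans treated badly.
2. For each plan, list a small set of labelings of each wall, and optimize over these lists by dynamic programming.
3. Return the best labeling found.

Step 2 loses $O(\Theta(\ell^f))$ against any labeling $f$. For known lengths, we can make the overhead an $O(\log n/m)$ fraction of the volume. Step 1 removes the need to know $\ell^f$.

The algorithm for truncated metrics repeats one kind of move. It chooses a ball of labels, and lets every pixel either keep its label or take any label in that ball.

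### 3.3 Separators in triangulations

Let $H$ be a simple plane triangulation with a probability measure $\mu$ on its vertices. A vertex set $S$ is *balanced* if every component of $H-S$ has measure at most $2/3$. We use three standard facts.

- **(T1)** If $A$ is a connected vertex set and $B$ is a component of $H-A$, then the neighbors of $A$ in $B$ form a connected set.
- **(T2)** A vertex set that separates two other vertices contains a cycle with those vertices on opposite sides.
- **(T3)** Every spanning tree has a fundamental cycle with measure at most $2/3$ strictly on each side [18].

The first two hold because a minimal edge cut is a cycle of the dual graph, and consecutive edges of the cut share a triangle.

**Lemma 3.1** *Suppose the vertices of $H$ are partitioned into subtrees, called cells, with integer weights $a_c\ge1$. Let $w=\lceil(\sum_ca_c^2)^{1/2}\rceil$. One can find a balanced union of at most four paths such that each path meets each cell in at most one path of that cell's tree. The cells met have total weight $O(w)$.*

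PROOF: Fix a vertex $o$ in a cell $c_0$. Let $\delta(c)$ be the least weight of a path of adjacent cells from $c_0$ to $c$, counting both ends. Join the cell trees along a shortest path tree for $\delta$. By (T3), some edge $xy$ closes a balanced cycle with the resulting spanning tree. Let $P_x,P_y$ be the tree paths from $o$, and let $\tau$ be the smaller value of $\delta$ at the cells of $x$ and $y$.

Give each cell the interval $(\delta(c)-a_c,\delta(c)]$. For an integer $t$, layer $t$ consists of the cells whose intervals contain $t$. The layers have total weight $\sum a_c^2$, so those in some residue class modulo $w$ have total weight at most $w$. Let $t_1<\dots<t_q$ be the members of this class in $(a_{c_0},\tau-w]$.

Layer $t_j$ separates $o$ from $x$. By (T2) it contains a cycle $C_j$ with $o$ and $x$ on opposite sides. Suppose $C_j$ meets a cell tree in more than one component. Join two components by a tree path internally disjoint from $C_j$. One of the two new cycles still separates $o$ from $x$, and it has fewer edges outside the cell trees. By repetition, $C_j$ meets each cell in at most one tree path. We regard it as a path by omitting an edge outside the cell trees.

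Let $j$ be the largest index for which the open side of $C_j$ containing $o$ has measure at most $1/2$, or $j=0$ if there is none. Put $t_0=0$ and $t_{q+1}=\infty$. Let $S$ consist of $C_j$ and $C_{j+1}$, where defined, and the parts of $P_x,P_y$ in cells whose intervals meet $[t_j,t_{j+1}]$. These cells have weight $O(w)$.

The omitted initial parts of $P_x,P_y$ lie on the $o$ side of $C_j$. The omitted final parts lie on the $x$ side of $C_{j+1}$. Both sides have measure at most $1/2$. A component of $H-S$ lying in neither side avoids the fundamental cycle, so it has measure at most $2/3$. ■

## 4 Finding a labeling from a plan

We first define the list of labelings for a wall. We then show that restricting to these lists costs little.

For $\rho>0$, fix a maximal set $\mathcal L(\rho)$ of labels at pairwise distances greater than $\rho$. Every label is within $\rho$ of this set. By the doubling property, a ball of radius $k\rho$ contains at most $(4k+4)^\nu$ of its points.

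A labeling $g$ of a wall is *$\eta$-tame* if $g_h\in\mathcal L(\eta/\omega_h)$ for every non-root hub $h$, and
$$\Delta(g):=\sum_{h\text{ not the root}}\omega_h\,d(g_h,g_{h'})\le C'm\eta,$$
where $C'$ is a sufficiently large constant.

**Lemma 4.1** *A wall has at most $K\,2^{O(\nu m)}$ $\eta$-tame labelings, and they can be listed in time $2^{O(\nu m)}$ times a polynomial.*

PROOF: The integers $k_h=\lceil\omega_hd(g_h,g_{h'})/\eta\rceil$ have sum $O(m)$, so they can be chosen in $2^{O(m)}$ ways. The root has $K$ possible labels. Given $k_h$ and $g_{h'}$, there are at most $(4k_h+4)^\nu\le2^{\nu(k_h+2)}$ choices for $g_h$. Multiplying these bounds proves the claim. ■

The *list* of a wall consists of its constant labelings and its $\eta$-tame labelings for all powers of two $\eta$ between $\min\omega_h/m$ and $2C\max\omega_h\cdot\max d$. There are polynomially many such $\eta$.

**Lemma 4.2** *For any labeling $F$ of a wall, its list contains a labeling $g$ with $\sum_h\omega_hd(F_h,g_h)=O(\Delta(F))$.*

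PROOF: If $\Delta(F)=0$, then $F$ is constant. Otherwise choose a power of two $\eta\in[\Delta(F)/m,\,2\Delta(F)/m)$. Keep the root label, and move each other $F_h$ to a nearest point of $\mathcal L(\eta/\omega_h)$. The total weighted movement is at most $Cm\eta$. Since $\omega_h\le C\omega_{h'}$,
$$\omega_hd(g_h,g_{h'})\le\omega_hd(F_h,F_{h'})+\eta+C\eta.$$
Summing over $h$ shows that $g$ is $\eta$-tame. ■

**Theorem 4.3** *Given an $m$-plan, one can find $\hat f$ with $E(\hat f)\le E(f)+O(\Theta(\ell^f))$ for every $f$. The time is $2^{O(\nu m)}$ times a polynomial in $b$ and the size of the plan.*

PROOF: For a labeling of the pixels and hubs, let $\tilde E$ be $E_{data}$ plus the weighted sum of label distances over all links. The triangle inequality gives $E\le\tilde E$. Treat each wall as one variable ranging over its list. Dynamic programming on the tree of bags minimizes $\tilde E$ in the stated time. Let $\hat f$ be the pixel labels of a minimizer.

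Extend $f$ to a random map $F:|G|\to\mathcal L$ that switches from $f_p$ to $f_q$ at a uniformly random point of each edge $pq$. Then $\mathbb E\,d(F(x),F(y))\le\ell^f(x,y)$ for all $x,y$. Apply Lemma 4.2 to the labels $F(x_h)$ on each wall, obtaining $g$.

The map $F$ switches only once on $pq$. Under the labels $f$ and $g$, the links of this edge therefore cost at most
$$u_{pq}\Big(d(f_p,f_q)+2\sum_i\big[d(F(z_i),F(x_{h_i}))+d(F(x_{h_i}),g_{h_i})\big]\Big).$$
Sum over the edges and take expectations. The first terms in brackets are bounded by the first sum in (2). By the capacity condition and Lemma 4.2, the second terms are bounded by a constant times the second sum. ■

## 5 Finding a graded separator

Let $\Gamma$ be a connected graph with positive weights and lengths. Let $\Gamma^+$ be a connected simple plane graph obtained by adding $k\ge0$ vertices, called *guards*, whose neighbors lie in $\Gamma$. In Section 6 the guards will stand for earlier walls. Distances and volumes in this section are measured in $\Gamma$. Put
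$$\lambda=\operatorname{vol}(\Gamma)/m^2.$$

We assign to every point a radius, a fixed fraction of which encloses volume less than $\lambda$. We then fill the faces so that radii change gradually. Lemma 5.3 bounds the size of the resulting surface, and Lemma 5.4 cuts it. Theorem 5.5 collects the conclusions.

### 5.1 Centers and radii

Run through the powers of two $\rho$ in increasing order. Start where every ball has volume less than $\lambda$, and stop beyond the diameter. At each $\rho$, repeatedly look for a point $y$ with $\operatorname{vol}B(y,\rho)\ge\lambda$ and $\ell(y,y')\ge\rho+\rho_{y'}$ for every earlier center $y'$. If there is one, make it a *center* with $\rho_y=\rho$.

The chosen balls overlap in volume zero, so the set $Y$ of centers has $|Y|\le m^2$. Define
$$s(x)=\min_{y\in Y}\big(\rho_y+\ell(x,y)\big).$$

**Property 5.1** *The function $s$ is 1-Lipschitz. It decreases along a shortest path from $x$ to a minimizing center. Moreover, $\operatorname{vol}B(x,s(x)/6)<\lambda$.*

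PROOF: The first two claims follow from the definition. Let $\rho$ be the least power of two with $\operatorname{vol}B(x,\rho)\ge\lambda$. After stage $\rho$, some center has $\rho_y\le\rho$ and $\ell(x,y)<2\rho$. Hence $s(x)/6<\rho/2$. ■

Subdivide $\Gamma$ so that the centers are vertices, there are at least two edges, and every edge $xy$ has length at most $\min(s(x),s(y))/100$. Between consecutive old vertices or centers, $s$ has at most two monotone parts, of slope $\pm1$. Each part needs $O(1)$ edges per doubling of $s$, so the subdivision has polynomial size.

### 5.2 Filling the faces

Choose $j_0$ with $2^{j_0}\le\min s$. Choose $j_1$ with $2^{j_1}$ at least $\max s$ and at least the diameter of $\Gamma$.

Consider a face of $\Gamma^+$ with boundary walk $v_1,\dots,v_t$. For each $j=j_0,\dots,j_1$, insert a cycle on new vertices $(1,j),\dots,(t,j)$, with these cycles concentric. Join $v_a,(a,j_0),\dots,(a,j_1)$ into a path, called a *column*. Triangulate the quadrilaterals and the innermost cycle by diagonals. Doing this in every face gives a simple triangulation $H$.

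The *foot* of $(a,j)$ is $v_a$, and a vertex of $\Gamma^+$ is its own foot. A vertex is *special* if its foot is a guard, and *ordinary* otherwise. The special vertices of each guard form a connected set.

A vertex $x$ of $\Gamma$ has *radius* $s(x)$, and an ordinary vertex $(a,j)$ has radius $\max(s(v_a),2^j)$. *Level $i$* consists of the ordinary vertices with radius in $[2^i,2^{i+1})$.

For a set $Q$ of ordinary vertices, its *width* is the diameter of its set of feet. Its *mass* is
$$\operatorname{vol}\Big(\bigcup_{x\in Q\cap\Gamma}B(x,s(x)/12)\Big).$$
A nonempty set with least radius $r$ is a *patch* if its radii are at most $2r$, its width is at most $32r$, and its mass is at most $2\lambda$. Nonempty subsets of patches are patches.

Finally, each edge between ordinary vertices has a *span*:

| edge | span |
|---|---|
| an edge $xy$ of $\Gamma$ | its length divided by $\min(s(x),s(y))$ |
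| a column edge whose ends have equal radii | 0 |
| any other edge | 1 |

Span distances are measured along paths of ordinary vertices.

**Property 5.2**

*(a) Adjacent ordinary vertices have radii within a factor 2, and the distance between their feet is at most the smaller radius.*

*(b) A path of span $\sigma$ can be partitioned into $O(\sigma+1)$ patches.*

*(c) If $x,y$ are vertices of $\Gamma$ and $B(x,s(x)/12)$ meets $B(y,s(y)/12)$, then their span distance is at most 1.*

PROOF: Part (a) follows from the construction.

For (b), it suffices to show that a path of span at most $1/100$ is a patch. If the path avoids $\Gamma$, it has one foot, one radius and zero mass. Otherwise let $x$ be a vertex of $\Gamma$ on it. Every radius on the path equals $s$ at the foot. By the Lipschitz property, all the feet are within $s(x)/50$ of $x$. The balls defining the mass then lie in $B(x,s(x)/6)$, and Property 5.1 applies.

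For (c), suppose $s(x)\ge s(y)$. A shortest path from $x$ to $y$ has length at most $s(x)/6$, and $s\ge5s(x)/6$ along it. ■

### 5.3 Seeds

Call a connected subset of level $i$ *large* if its mass exceeds $\lambda$ or its width exceeds $30\cdot2^i$. A connected subset of a level that is not large is a patch. So is a minimal large set. Indeed, deleting a leaf of one of its spanning trees leaves a set that is not large, and the leaf adds less than $\lambda$ to the mass and less than $2\cdot2^i$ to the width.

Greedily choose a maximal family of minimal large sets at pairwise span distances greater than 200. We call them *seeds*.

**Lemma 5.3** *There are $O(m^2)$ seeds.*

PROOF: By Property 5.2(c), at most $m^2$ seeds have mass exceeding $\lambda$. At most $m^2$ seeds are within span distance 100 of a center. It remains to count the other seeds, which are large because of their width.

Let $Y_i=Y$ for all sufficiently negative $i$. Inductively, let $Y_i$ be a maximal subset of $Y_{i-1}$ with pairwise distances greater than $2^i/64$. Every center is within $2^i/32$ of $Y_i$.

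Fix $i$ and put $R=2^i$. Let $Y'=\{y\in Y_i:s(y)\le R/8\}$. Let $\Lambda$ be the set of ordinary vertices of radius at most $R/4$ whose feet are within $R/8$ of $Y'$. It contains every ordinary vertex of radius at most $R/16$, and it is disjoint from level $i$.

Partition $\Lambda$ according to the point of $Y'$ nearest to the foot, breaking ties by a fixed order. Each part is connected. To see this, go down the column to the foot and then follow a shortest path to the assigned point.

Take one of the remaining seeds in level $i$. Its width is between $30R$ and $32R$, and adjacent vertices have feet at most $2R$ apart. It therefore contains three vertices whose feet are pairwise more than $10R$ apart.

From each of the three, go down the column and then toward a minimizing center. The radius never increases. Up to the first vertex of radius at most $R/16$, or up to the center if that comes first, this walk has span less than 70. Column edges contribute at most 4, and edges of $\Gamma$ contribute at most $2R/(R/32)=64$. The seed is not this close to a center, so the walk reaches $\Lambda$. Stop it at its first vertex there.

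Each walk ends in a part whose point of $Y'$ is within $3R$ of the starting foot. These three points are distinct and within $38R$ of one another. Call a point of $Y_i$ *crowded* if another point of $Y_i$ is within $38R$ of it.

Extend each seed by its three walks, excluding their last vertices. The extended seeds of level $i$ are connected, pairwise disjoint, and disjoint from $\Lambda$. Contract them and the parts of $\Lambda$. We obtain a simple planar bipartite graph in which each seed is joined to three crowded points. Such a graph has at most twice as many edges as vertices. Hence the number of these seeds is at most twice the number of crowded points.

Points of $Y_{i+13}$ are more than $128R$ apart. A crowded point that belongs to $Y_{i+13}$ thus has a nearby point of $Y_i$ outside $Y_{i+13}$, and no two of them share that point. So there are at most $2(|Y_i|-|Y_{i+13}|)$ crowded points. The sum of this bound over $i$ is at most $26m^2$. ■

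### 5.4 The separator

**Lemma 5.4** *For any probability measure $\mu$ on the vertices of $H$, one can find a balanced set $S$ that meets the special vertices of $O(\sqrt{k+1})$ guards. The ordinary vertices of $S$ form $O(\sqrt{k+1})$ connected components and are covered by $O(m\sqrt{k+1})$ patches.*

PROOF: We build cells for Lemma 3.1. Start with a spanning tree of each seed and of the special vertices of each guard. Let $X$ be the set of vertices within span distance 200 of a seed. Attach $X$ to the seeds by a shortest path forest for the span.

Remove $X$ from each level, and call the resulting components *remnants*. By maximality of the seed family, no remnant is large, so every remnant is a patch. If a remnant has a neighbor that is special or in $X$, attach a spanning tree of it by one edge to that neighbor.

Call the vertices attached so far the *core*, and call the unattached remnants *necks*. By Property 5.2(b), the ordinary vertices of any path in a core tree are covered by $O(1)$ patches. Each neck is an entire component of its level and has no special neighbor.

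If deleting some neck leaves only components of measure at most $1/2$, take that neck as $S$. Otherwise, for each neck $A$, the graph $H-A$ has a component $B_A$ of measure greater than $1/2$. Call the complement of $B_A$ the *shadow* of $A$. It is connected, has measure less than $1/2$, and can be entered only through $A$.

Any two shadows are nested or disjoint. If $A'\ne A$ lies in the shadow of $A$, then $B_A\cup A$ is connected and avoids $A'$, so it lies in $B_{A'}$. If instead $A'\subset B_A$ and $A\subset B_{A'}$, then the shadow of $A$ is connected and avoids $A'$, so it lies in $B_{A'}$.

We claim that all outside neighbors of a maximal shadow are in the core. Let its neck $A$ have level $i$. By (T1), the neighbors of $A$ in $B_A$ form a connected set. They lie in levels $i-1$ and $i+1$, between which there are no edges. Hence they lie in one component $A'$ of one level, and $A'$ is either in the core or a neck.

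Suppose $A'$ is a neck. Maximality gives $A\subset B_{A'}$. The same argument then shows that all neighbors of $A'$ in $B_{A'}$ lie in $A$. No edge leaves the union of the two shadows, so this union is all of $H$. But it has measure less than 1. This contradiction proves the claim.

Extend the cell trees arbitrarily to cover $H$. By the claim, adjacent vertices outside the core belong to the same maximal shadow. A path in a cell tree therefore consists of a possibly empty core part and at most two end parts, each within one maximal shadow.

Give weight 1 to the cells of seeds and weight $m$ to the cells of guards. By Lemma 5.3, the squared weights sum to $O(m^2(k+1))$. Lemma 3.1 gives a balanced union $S_0$ of four paths. These meet $O(m\sqrt{k+1})$ cells, of which $O(\sqrt{k+1})$ belong to guards. Removing the special vertices leaves $O(\sqrt{k+1})$ paths.

Only $O(m\sqrt{k+1})$ maximal shadows contain a vertex of $S_0$ outside the core. In each of them, replace the part of $S_0$ by the neck of the shadow. Call the result $S$. Each ordinary path becomes a connected set, since it can enter a shadow only through the neck. Each neck is one patch, so the counts hold. Finally, a component of $H-S$ either lies in one of these shadows or avoids $S_0$. Thus $S$ is balanced. ■

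**Theorem 5.5** *In polynomial time one can find $J=O(m(k+1))$ closed, possibly empty sets $Z_j\subset|\Gamma|$, points $x_j\in|\Gamma|$, numbers $s_j>0$, and a forest on $\{1,\dots,J\}$ with $O(\sqrt{k+1})$ trees, with the following properties.*

*(a) $Z_j\subset B(x_j,Cs_j)$ and $\operatorname{vol}(Z_j)\le2\lambda$. The boundaries $\partial Z_j$ are disjoint finite sets of interior points of edges, and $\partial Z_j$ has weight at most $48\lambda/s_j$.*

*(b) If $Z_i$ meets $Z_j$, or if $i,j$ are adjacent in the forest, then $s_i\le Cs_j$ and $\ell(x_i,x_j)\le Cs_j$.*

*(c) Let $U$ be a component of $|\Gamma|\setminus\bigcup Z_j$. Add to its closure the guards adjacent to $U$. Also add one vertex for each tree, joined to the boundary points of $U$ that lie in the sets $Z_j$ of that tree. The resulting graph is planar.*

*(d) Either of the following can be arranged: every such $U$ has volume at most $\frac23\operatorname{vol}(\Gamma)$, or every such $U$ is adjacent to at most $\frac23k+O(\sqrt{k+1})$ guards.*

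PROOF: For the first option in (d), divide the volume of each edge of the subdivided $\Gamma$ equally between its ends, and normalize to get $\mu$. For the second, which is trivial if $k=0$, let $\mu$ be uniform on the guards. Apply Lemma 5.4. Partition the ordinary vertices of $S$ into $O(m(k+1))$ patches $Q_j$, each contained in one of their connected components.

Let $x_j$ be the foot of a vertex of $Q_j$, and let $s_j$ be the least radius in $Q_j$. Put
$$Z_j=\{z\in|\Gamma|:\ell(z,Q_j\cap\Gamma)\le t_j\},\qquad s_j/24<t_j<s_j/12.$$
The volume of $Z_j$ is at most the mass of $Q_j$. So is the integral over $t_j$ of the weight of $\partial Z_j$, because distance functions have slope $\pm1$. Choose $t_j$ where this weight is at most its average. Avoid the finitely many values that put a vertex, a local maximum of the distance, or an earlier boundary point at distance $t_j$. This proves (a). Note that $Z_j$ contains every edge of $\Gamma$ incident to $Q_j$.

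Join $i$ and $j$ if $Q_i,Q_j$ are adjacent in $H$ or if $Z_i$ meets $Z_j$, and take a spanning forest. It has no more trees than the ordinary part of $S$ has components. On $Z_j$ we have $s_j/2\le s\le3s_j$. Together with Property 5.2(a), this proves (b).

For each tree, take the union of its sets $Z_j$, its patches, and the edges of $H$ between their vertices. These unions are connected and pairwise disjoint. They avoid $U$, the guards, and the edges from guards to $U$. Contracting each union to a point proves (c).

The edges of $\Gamma$ that meet $U$ form a connected graph with no vertex in $S$. They therefore lie in one component of $H-S$, as does every guard adjacent to $U$ that is not in $S$. This proves (d). ■

## 6 Finding a plan

We now apply Theorem 5.5 recursively. Let $\ell$ consist of powers of two, and suppose that
$$u_e\ell_e\ge\frac{\operatorname{vol}(G)}{4|\mathcal N|}\quad\text{for every edge }e.\tag{3}$$

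A *region* is a connected piece of $|G|$ obtained by cutting edges. Each cut leaves an *end* on either side, which is a vertex of degree one. An end is *tied* to the hub of the outermost pin on its side of the cut. We maintain two invariants for every region $\Gamma$.

- It has an *apex*, which is a hub forming a wall by itself, and a number $R\le2\operatorname{diam}\Gamma$. Every point of $\Gamma$ is within $R$ of the site of the apex. These distances are measured in $G$.
- For each other wall to which an end of $\Gamma$ is tied, add a guard adjacent to all such ends. The resulting graph $\Gamma^+$ is planar.

Initially $\Gamma=G$, the apex has an arbitrary site, and $R=\operatorname{diam}G$. A region with at most one pixel is a leaf. Any other region is split as follows, where $k$ is its number of guards and $k_0$ is a large constant.

1. Apply Theorem 5.5. Balance the guards if $k>k_0$, and the volume otherwise.
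2. For each $j$, create a hub with site $x_j$ and capacity $48\lambda/s_j$. Each tree of the forest, rooted arbitrarily, becomes a wall.
3. At each point of $\partial Z_j$, insert a pin to hub $j$ and cut the edge. The resulting pieces are the children. A child is *inner* if it lies in some $Z_j$, and *outer* otherwise.
4. A child of diameter at least $R/2$ inherits the apex and $R$. Any other child gets a new apex sited in it, with $R$ reset to its diameter. Each of its ends tied to the old apex receives a further pin, tying it to the new apex.
5. Each new end of an inner child receives a further pin, tying it to that child's apex.

An apex is given a capacity sufficient for all its pins. Planarity is preserved for outer children by Theorem 5.5(c). Inner children acquire no new guards, because of step 5.

**Lemma 6.1** *Every region has $O(1)$ guards, and the recursion has depth $O(\log n)$.*

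PROOF: Put $k_1=k_0+C\sqrt{k_0+1}$, and choose $k_0$ so large that $\frac23k_1+C\sqrt{k_1+1}\le k_0$. If $k\le k_0$, every child has at most $k_1$ guards. If $k_0<k\le k_1$, outer children have at most $k_0$ guards and inner children have at most $k$. Thus $k\le k_1$ throughout.

An inner child has volume at most $2\lambda\le\operatorname{vol}(\Gamma)/2$. An outer child either has at most $2/3$ of the volume or will next be split by volume. So the volume falls by a factor $2/3$ in every two generations. A region with two pixels contains a whole edge of $G$, and (3) now bounds the depth. ■

**Theorem 6.2** *If the lengths are powers of two satisfying (3), one can construct an $m$-plan with*
$$\Theta(\ell)=O\Big(\frac{\log n}{m}\Big)\operatorname{vol}(G)$$
*in time polynomial in $m$, $b$ and the encoding length of $\ell$.*

PROOF: Theorem 5.5(a,b) and Lemma 6.1 give the conditions on capacities and walls.

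Let $X(\Gamma)$ consist of the apex of $\Gamma$, the walls of its guards, the walls created when it is split, and its pixel if it is a leaf with a pixel. The bag of $\Gamma$ is the union of $X(\Gamma)$ and the corresponding set of its parent. Bags have bounded size. Each wall occupies a subtree, since once dropped it never returns.

A link between pins at the same point is created in step 4 or 5 and lies in the child's bag. Any other link corresponds to a segment of a leaf and lies in that leaf's bag. Thus we have a plan.

Consider the overhead due to one split. Distances in $G$ are at most distances in $\Gamma$. The pins inserted on $\partial Z_j$ contribute at most $(48\lambda/s_j)\cdot Cs_j=O(\lambda)$. By Theorem 5.5(b), the term joining hub $j$ to its parent is also $O(\lambda)$.

Now let an end $z\in\partial Z_j$ of weight $u$ belong to an inner child contained in $Z_i$. Then $Z_i$ meets $Z_j$, so this child has $R=O(s_i)=O(s_j)$. The number $R$ at least halves whenever the apex changes. All the apex pins that this end ever receives therefore contribute $O(us_j)$. Summing over $\partial Z_j$ again gives $O(\lambda)$.

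The split thus accounts for $O(J\lambda)=O(\operatorname{vol}(\Gamma)/m)$. Regions of one generation have total volume at most $\operatorname{vol}(G)$, and Lemma 6.1 gives the bound.

For the running time, discard the auxiliary subdivision after each split. Each generation then has at most $n$ regions to split, each with $O(n)$ edges. The functions searched in Section 5 are piecewise linear with polynomially many pieces. Choosing breakpoints and midpoints keeps all distances dyadic and adds polynomially many bits per generation. ■

## 7 Optimality properties

### 7.1 The approximation scheme

Let $\beta=O(\log n/m)$ be a rational upper bound on the factor in Theorem 6.2.

**Lemma 7.1** *In time polynomial in $b$ and $m$ one can construct a family of $m$-plans such that, for every labeling $f$, some member satisfies $\Theta(\ell^f)\le6\beta E_{smooth}(f)$.*

PROOF: Write $N=|\mathcal N|$. We keep integers $r_e$, initially zero, and run $T=16N^3$ rounds. In each round put $a_e=\max(r_e,0)$ and
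$$y_e=a_e+\frac1N\sum_{e'}a_{e'},$$
or $y_e=1$ for all $e$ if $a=0$. Choose powers of two $\ell_e$ with $y_e\le u_e\ell_e<2y_e$. Then (3) holds, and Theorem 6.2 gives a plan.

Fix an $\ell$-shortest path for each term of (2). Measuring these paths under other lengths gives numbers $\gamma_e\ge0$ such that $\Theta(\ell')\le\sum_e\gamma_e\ell'_e$ for all $\ell'$, with equality at $\ell$. Put $g_e=\lfloor\gamma_e/(\beta u_e)\rfloor$ and add $g_e-4$ to $r_e$.

We have $\sum_eg_eu_e\ell_e\le\operatorname{vol}(G)$, so $g_e\le4N$ by (3). If $a\ne0$, then $\operatorname{vol}(G)\le4\sum_ea_e$. In all cases $\sum_ea_e(g_e-4)\le0$. The potential $\sum_e\max(r_e,0)^2$ therefore increases by at most
$$2\sum_ea_e(g_e-4)+\sum_e(g_e-4)^2\le16N^3=T.$$

After $T$ rounds, $r_e\le T$ for every $e$. The average of $g_e$ over the rounds is at most 5, so the average of $\gamma_e$ is at most $6\beta u_e$. The average of $\Theta(\ell^f)$ is then at most $6\beta E_{smooth}(f)$. ■

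PROOF OF THEOREM 1.1: Take $m=\max(2,\lceil C\varepsilon^{-1}\log n\rceil)$. Apply Theorem 4.3 to each plan from Lemma 7.1 and return the best result. The loss against any $f$ is $O(\beta)E_{smooth}(f)\le\varepsilon E_{smooth}(f)$. Since $2^\nu\le K\le b$, the time is $2^{O(\nu m)}b^{O(1)}=n^{O(\nu/\varepsilon)}b^{O(1)}$. ■

Taking $\varepsilon=\nu$ makes the exponent independent of the dimension.

**Corollary 7.2** *On planar graphs, the energy (1) with a metric $V$ of doubling dimension at most $\nu$ can be approximated within a factor $1+\nu$ in time $b^{O(1)}$.*

### 7.2 Truncated metrics

Now let $V=\min(M,d)$. We use a result of Gupta, Krauthgamer and Lee [12]. For every $R>0$, a metric of doubling dimension at most $\nu$ has a random partition into classes of diameter at most $R$, in which points at distance $t$ are separated with probability $O(\nu t/R)$. Choose $R=O(\nu M)$ so that this probability is at most $t/(2M)$.

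Given a current labeling $f$ and a label $\alpha$, define a *move problem*. Its labels are those within $d$-distance $R$ of $\alpha$, with metric $V$, and an extra label $*$ at distance $M$ from all of them. The label $*$ means that the pixel keeps its current label. Its data cost is
$$c_p=D_p(f_p)+\tfrac12\sum_{q:\,pq\in\mathcal N}u_{pq}V(f_p,f_q),$$
and the other data costs are unchanged. Note that $\sum_pc_p=E(f)$.

Since $V\le M$, replacing each $*$ by $f_p$ gives a labeling whose energy is at most the cost in the move problem.

The move problem has doubling dimension $O(\nu\log(\nu+1))$. A ball of radius less than $M$ is either $\{*\}$ or part of a ball of $d$. The whole label set is covered by $O(\nu)^\nu+1$ balls of radius $M/2$.

Assume that $1/\varepsilon$ is an integer. In each cycle, the algorithm applies Theorem 1.1 with accuracy $\varepsilon/2$ to all $K$ move problems. It adopts the best resulting labeling if this lowers the energy.

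**Lemma 7.3** *Let $f^*$ be any labeling, and put $E^*=E_{data}(f^*)+(2+\varepsilon)E_{smooth}(f^*)$. A cycle starting from $f$ lowers the energy by at least $(E(f)-E^*)/K$.*

PROOF: Sample the partition. For each class $X$, let $\mathcal P_X=\{p:f^*_p\in X\}$. The labeling equal to $f^*$ on $\mathcal P_X$ and to $*$ elsewhere is allowed in the move problem of any $\alpha\in X$. Let $S_X$ be its smoothness cost. By Theorem 1.1, the decrease $\delta\ge0$ achieved by the cycle satisfies
$$\delta\ge\sum_{p\in\mathcal P_X}\big(c_p-D_p(f^*_p)\big)-(1+\varepsilon/2)S_X.\tag{4}$$

Consider an edge of weight $u$ whose labels under $f^*$ are at $d$-distance $t$. It contributes $2uM$ to $\sum_XS_X$ if these labels are separated, and $u\min(M,t)$ otherwise. For $t\ge M$ this is at most $2uM$. For $t<M$ its expectation is at most $ut+2uM\cdot t/(2M)=2ut$.

Some partition therefore has $\sum_XS_X\le2E_{smooth}(f^*)$. Summing (4) over its at most $K$ classes gives $K\delta\ge E(f)-E^*$. ■

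PROOF OF THEOREM 1.2: Start from any labeling. Its energy is at most $2^{O(b)}$. By Lemma 7.3, after $O(K(b+\log(1/\varepsilon)))$ cycles we have $E(f)-E^*<\varepsilon$ for every $f^*$. Both $E(f)$ and $E^*$ are multiples of $\varepsilon$, so $E(f)\le E^*$. The running time follows from the dimension of the move problems. ■

## 8 Conclusions

On planar graphs, energies whose labels lie in a metric of bounded doubling dimension can be minimized to any fixed accuracy in polynomial time. This holds for any number of labels, any data terms and any weights. After truncation the factor is $2+\varepsilon$, so the bound that [5] gives for the Potts model extends, up to $\varepsilon$, to truncated norms of any fixed dimension.

The results are theoretical. The constants in the exponents are large, and we report no experiments. We have not obtained a polynomial-time scheme for arbitrary metrics, for which Theorem 1.1 takes quasi-polynomial time. We also do not claim that the factor $2+\varepsilon$ is optimal.

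## Appendix: Exact minimization is NP-hard

We include a standard type of reduction to show that the setting of Theorem 1.1 is NP-hard. Take an instance of planar vertex cover with $N$ edges, and properly color it with colors $1,\dots,5$. Subdivide each edge once. Use unit weights and the uniform metric on $\{0,\dots,5\}$, which has doubling dimension less than 3.

An original vertex may take label 0 at cost 0, or its own color at cost 1. A subdividing vertex may take the color of either neighbor at cost 0. All other choices have prohibitive cost.

With the best label at its middle, a subdivided edge costs 1 if at least one end takes its own color, and 2 otherwise. The energy is thus $N$, plus the number of chosen vertices, plus the number of uncovered edges. Its minimum is $N$ plus the size of a minimum vertex cover.
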